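# Online Linear Regression and Optimal Exploration in Linearly Parameterized MDPs of Any State Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the sample complexity of exploration in discounted Markov Decision Processes (MDPs) whose next state is a linear function of $n$ known features plus Gaussian noise. For every $\epsilon\le1$, our algorithm is $\epsilon$-optimal on all but $\tilde O\big(n^2/(\epsilon^2(1-\gamma)^3)\big)$ steps of a single infinite trajectory, and we prove a matching lower bound. There is no lower-order term, and the dimension of the state space enters only through a logarithm. This sharpens Strehl and Littman's theorem for the same model, whose bound is polynomial in the state dimension.

## Introduction

A reinforcement-learning (RL) agent in a continuous world never sees the same state twice, so it must generalize while it explores. Linearly parameterized MDPs (Abbeel & Ng, 2005) are a basic model of this situation. The state has $n_S$ coordinates, and the mean of each next coordinate is an unknown linear function of $n$ features. The primary result of Strehl and Littman (2007, Theorem 2) is that an agent in this model can be $\epsilon$-optimal on all but a number of steps polynomial in $n$, $n_S$, $1/\epsilon$, $1/\delta$ and the horizon $H=1/(1-\gamma)$. Later work, mostly for episodic problems, improved the polynomial (Kakade et al., 2020; Wang et al., 2024). These analyses estimate the whole transition law and pay polynomially for $n_S$.

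We show that for every $\epsilon\le 1$ the number of steps can be reduced to
$$O\!\left(\frac{n^2H^3}{\epsilon^2}\,\log^{10}\frac{2n\,n_SH(1+1/\sigma)}{\epsilon\delta}\right),$$
where $\sigma^2$ is the noise variance. We also show that $\Omega(n^2H^3/\epsilon^2)$ steps are necessary, already for $n_S=2$. The upper bound needs no resets and has no burn-in term. When $n_S$ is large, it is far smaller than the number of samples needed to estimate even one next-state distribution.

The main tool is an online regression procedure. It condenses an adaptively chosen stream into $\tilde O(n)$ summaries, whose noise is a single Gaussian matrix up to a rotation. The agent plans from independent copies of these summaries. It checks each plan against a held-out copy and enlarges its exploration bonus in the directions where the check fails.

Section 1 presents and analyzes the regression procedure. Section 2 uses it to build the RL algorithm and proves both bounds. We close with open questions.

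# 1 Online Linear Regression

To plan, an agent needs expectations of value functions under the next-state distribution. These can be much easier to estimate than the distribution. Suppose the distribution is $N(m,I)$ and we hold an estimate $\hat m\sim N(m,\rho I)$ with $\rho<1$. The error $\|\hat m-m\|$ grows with the dimension. Yet the *deflated* law $N(\hat m,(1-\rho)I)$ gives an unbiased estimate of the expectation of any fixed bounded function, with fluctuations that do not depend on the dimension.

In RL the inputs depend on past noise, so least-squares estimates are not Gaussian. The following problem isolates this difficulty. Norms are Euclidean or operator norms, and $\mathbf e_i$ is the $i$th coordinate vector.

**Definition 1 (Adaptive Gaussian Regression)** *Let $\Theta\in\mathbb R^{p\times n}$ be unknown. At each step $t$, an input $\phi_t$ with $\|\phi_t\|\le1$ and a perturbation $e_t$ with $\|e_t\|\le\bar e$ are chosen as functions of the past, including the learner's past random choices. The learner observes $\phi_t$ and $y_t=\Theta\phi_t+e_t+w_t$, where $w_t\sim N(0,I_p)$ is independent of the past. From time to time it releases a **summary** $(x_i,z_i)\in\mathbb R^n\times\mathbb R^p$.*

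We want few summaries, which cover the inputs and behave almost like samples from a fixed design.

## 1.1 Solution

Algorithm 1 collects samples in a buffer $(B,S)$. When the buffer holds as much information in some direction as all earlier summaries do, that direction is removed and released. Each occurrence of $g$ is a fresh $N(0,I_p)$ vector.

---

**Algorithm 1** Summarize

0. **Inputs:** $\zeta,\tau_0\in(0,1/2]$.
1. Release $(\zeta\mathbf e_i,g)$ for $i=1,\dots,n$. Set $A=\zeta^2I$, $B=0$, $S=0$.
2. **For** each sample $(\phi,y)$:
   - Let $\tau=\phi^TA^{-1}\phi$. If $\tau<\tau_0$, skip the sample.
   - If $\tau>1$, replace $(\phi,y)$ by $(\phi/\sqrt\tau,\ y/\sqrt\tau+\sqrt{1-1/\tau}\,g)$.
   - Set $B\leftarrow B+\phi\phi^T$ and $S\leftarrow S+y\phi^T$.
   - Let $\mu$ be the largest eigenvalue of $A^{-1}B$. Choose $u$ with $Bu=\mu Au$ and $u^TAu=1$.
   - If $\mu\ge1$, release $x=Bu/\sqrt3$ and $z=(Su+\sqrt{3-\mu}\,g)/\sqrt3$. Then, with $\Pi=I-uu^TA$, set $B\leftarrow B\Pi$, $S\leftarrow S\Pi$ and $A\leftarrow A+xx^T$.

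---

A step is *skipped*, *releasing*, or otherwise *stored*. Its type is determined before its output is seen. Let $k_t$ be the number of summaries released before step $t$.

**Theorem 1** *There is an integer $d=O(n\log(1/(\zeta\tau_0)))$, depending only on $n,\zeta,\tau_0$, for which the following hold.*

*(a) At most $d$ summaries are released, and $\|x_i\|^2\le4d/\tau_0$ for each.*

*(b) For every $k$ from $n$ to the total number of summaries,*
$$\sum_{t\text{ stored},\ k_t\le k}\phi_t\phi_t^T\preceq4\sum_{i\le k}x_ix_i^T.$$

*(c) On an extension of the probability space, there are a $p\times d$ matrix $W$ of independent standard Gaussians and a random orthogonal $d\times d$ matrix $Q$ such that every summary satisfies*
$$\|z_i-\Theta x_i-WQ\mathbf e_i\|\le\zeta\|\Theta\|+3d\bar e/\tau_0 .$$

The matrix $Q$ and the inputs $x_i$ may depend on $W$. However, they consist of only $O(d^2)$ numbers, whatever the output dimension and the length of the stream. All of the adaptivity is contained in these numbers.

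## 1.2 Analysis

**Proof:** (of Theorem 1) We first track the buffer, then lift the samples to a larger space, and finally identify $W$.

**Step 1** We claim that $0\preceq B\prec A$ after every step. An added input has $\phi^TA^{-1}\phi\le1$. By interlacing, we then have $\mu<2$, and all other eigenvalues of $A^{-1}B$ are below $1$. A release replaces $B$ by
$$B\Pi=B-\mu Auu^TA=B-(3/\mu)xx^T .$$
This sets the top eigenvalue to zero, after which $A$ increases. The claim follows.

A rescaled input forces $\mu\ge1$, so stored inputs are never rescaled. Summing over the inputs added so far gives
$$\sum\phi\phi^T=B+\sum_{i>n}(3/\mu_i)\,x_ix_i^T,\qquad 1\le\mu_i<2. \tag{1}$$
Since $A=\sum_ix_ix_i^T$, this proves (b).

**Step 2** For the analysis we maintain vectors $q_i$, one per summary, and matrices $E,N,D,C$. They use a coordinate space that starts with dimension $2n$ and gains one coordinate at each later release. The invariants are:

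1. $E^TE=A$, and the $q_i$ are orthonormal and orthogonal to the range of $E$.
2. $C=3\sum_iq_iq_i^T+EA^{-1}BA^{-1}E^T$.
3. $S=\Theta B+(N+D)E$.

Initially $q_i=\mathbf e_i$ for $i\le n$, $E=\zeta[\mathbf e_{n+1},\dots,\mathbf e_{2n}]$, $N=\sqrt3\sum_{i\le n}z_iq_i^T$, $C=3\sum_{i\le n}q_iq_i^T$ and $D=0$.

An added sample, whether rescaled or not, has the form $y=\Theta\phi+e+w$, with $\|e\|\le\bar e$ and $w$ standard Gaussian given the past. Put $\psi=EA^{-1}\phi$, so that $E^T\psi=\phi$ and $\tau_0\le\|\psi\|^2\le1$. Add $w\psi^T$ to $N$, add $e\psi^T$ to $D$, and add $\psi\psi^T$ to $C$. The invariants are preserved.

At a release, let $q=Eu$, which is a unit vector. Add $\sqrt{3-\mu}\,gq^T$ to $N$ and $(3-\mu)qq^T$ to $C$. By invariant 3, the released pair satisfies
$$z=\Theta x+(N+D)q/\sqrt3. \tag{2}$$
With $\mathbf e$ the new coordinate vector, replace $E$ by
$$E'=E\Pi+\sqrt{1+\mu^2/3}\;\mathbf e\,u^TA,\qquad\text{where }E\Pi=(I-qq^T)E .$$
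Write $A',B'$ for the updated matrices. We verify the invariants in turn.

- We have $E'^TE'=A+(\mu^2/3)Auu^TA=A'$ and $q^TE'=0$. This gives invariant 1.
- We have $u^TB'=0$, and $A'^{-1}-A^{-1}$ is a multiple of $uu^T$. Hence $E'A'^{-1}B'=EA^{-1}B'$. The last term of invariant 2 therefore decreases by exactly $\mu qq^T$, as required.
- Invariant 3 follows from $q^TE\Pi=0$ and $(N+D)\mathbf e=0$.

All later updates use vectors orthogonal to $q$, so (2) remains true forever.

**Step 3** When there are $k$ summaries, $\operatorname{tr}C\le3k+n\le4k$. Thus at most $4k/\tau_0$ samples have been added. Each release multiplies $\det A$ by $1+\mu^2/3\ge4/3$, and (1) gives $A\preceq\zeta^2I+\sum\phi\phi^T$. Therefore
$$(4/3)^{k-n}\le\big(1+4k/(n\zeta^2\tau_0)\big)^n,$$
so $k=O(n\log(1/(\zeta\tau_0)))$. Let $d$ be this bound plus $n$. Then (a) follows from (1), the construction fits in $\mathbb R^d$, and $\|D\|\le4d\bar e/\tau_0$.

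Let $N_\infty,C_\infty$ be the final values. Invariants 1 and 2 give $C\preceq3I$ throughout. For an independent standard Gaussian matrix $G$, set
$$W=\big(N_\infty+G(3I-C_\infty)^{1/2}\big)/\sqrt3 .$$
Fix $U\in\mathbb R^{p\times d}$. Each increment of $N$ is a fresh standard Gaussian vector times a previously determined row vector, and $C$ records the covariance. So $\exp\big(\mathrm i\langle U,N\rangle+\tfrac12\operatorname{tr}UCU^T\big)$ is a bounded martingale with mean one. It follows that $\mathbb E\,e^{\mathrm i\langle U,\sqrt3W\rangle}=e^{-3\|U\|_F^2/2}$, so $W$ is standard Gaussian.

Since $C_\infty q_i=3q_i$, we have $Wq_i=N_\infty q_i/\sqrt3$. Complete the $q_i$ to an orthogonal matrix $Q$. Now (c) follows from (2) for $i>n$, and from $z_i=Wq_i$ for $i\le n$. $\square$

## 1.3 Notes

We record three facts about prediction from summaries. Given $x_1,\dots,x_m$ whose first $n$ members span $\mathbb R^n$, put $A_k=\sum_{i\le k}x_ix_i^T$. The least-squares *weights* of an input $\phi$ are
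$$\alpha_k(\phi)=(x_1^TA_k^{-1}\phi,\dots,x_k^TA_k^{-1}\phi,0,\dots,0)^T\in\mathbb R^d. \tag{3}$$
They satisfy $\sum_i\alpha_k(\phi)_i\,x_i=\phi$ and $\|\alpha_k(\phi)\|^2=\phi^TA_k^{-1}\phi$. The first fact is that no combination of summaries is used heavily.

**Lemma 1** *Suppose $n\le k_t\le m$ for all $t$, and $\sum_{t:k_t\le k}\phi_t\phi_t^T\preceq8A_k$ for $n\le k\le m$. Then*
$$\sum_t\alpha_{k_t}(\phi_t)\alpha_{k_t}(\phi_t)^T\preceq8(2+\log_2m)^2I.$$

**Proof:** Fix a unit vector $v$. Let $\theta_k$ minimize $\sum_{i\le k}(v_i-\theta^Tx_i)^2$, with minimum $\ell_k\le1$. Then $v^T\alpha_k(\phi)=\theta_k^T\phi$ and $\theta_m^TA_m\theta_m\le1$. For $k\le k'$, evaluating the $k$th loss at $\theta_{k'}$ gives
$$(\theta_{k'}-\theta_k)^TA_k(\theta_{k'}-\theta_k)\le\ell_{k'}-\ell_k .$$
Let $k^{(l)}=\min\{m,2^l\lceil k/2^l\rceil\}$, so that $\theta_k=\theta_m+\sum_{0\le l<\lceil\log_2m\rceil}(\theta_{k^{(l)}}-\theta_{k^{(l+1)}})$.

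For fixed $l$, group the steps by the value of $k_t^{(l)}$. The corresponding intervals $[k^{(l)},k^{(l+1)}]$ have disjoint interiors. Hence
$$\sum_t\big(\phi_t^T(\theta_{k_t^{(l)}}-\theta_{k_t^{(l+1)}})\big)^2\le8.$$
Also $\sum_t(\phi_t^T\theta_m)^2\le8$. The triangle inequality finishes the proof. $\square$

For a law $P$ and a bounded function $f$, write $Pf=\int f\,dP$ and
$$P^{[\theta]}f=\theta^{-1}\ln Pe^{\theta f},\qquad P^{[0]}f=Pf.$$
This quantity is nondecreasing in $f$ and in $\theta$, and it commutes with adding constants to $f$. The second fact is a dimension-free concentration bound for deflated laws.

**Lemma 2** *Let $0<\rho<1$, $P=N(m,I)$ and $\hat P=N(m+\sqrt\rho\,g,(1-\rho)I)$, with $g$ standard Gaussian. If $\theta'\ge\max\{\theta,0\}$ or $\theta'\le\min\{\theta,0\}$, then for every bounded $f$,*
$$\mathbb E\exp\Big(\theta'\big(\hat P^{[\theta]}f-P^{[(1-\rho)\theta+\rho\theta']}f\big)\Big)\le1 .$$

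**Proof:** For positive $h$, regard $\hat Ph$ as a function of $g$, and let $q_0=1+\rho(q-1)$. Nelson's (1973) hypercontractive inequality states that $\|\hat Ph\|_q\le\|h\|_{L^{q_0}(P)}$ for $q\ge1$. Borell's (1982) inequality states the reverse for $q\le1$.

For $\theta'>0$ and $\theta\ne0$, take $h=e^{\theta f}$ and $q=\theta'/\theta$. Use the first inequality if $\theta>0$ and the second if $\theta<0$. Taking logarithms and dividing by $\theta$ gives the claim. The other cases follow by continuity and by replacing $f$ with $-f$. $\square$

The third fact is the Gaussian Brascamp–Lieb inequality, in a special case of Theorem 1 of Chen et al. (2015).

**Lemma 3** *Let $u_1,\dots,u_l$ be unit vectors with $\sum_iu_iu_i^T\preceq\nu I$, and let $G$ be a standard Gaussian matrix. For nonnegative measurable functions $h_i$,*
$$\mathbb E\prod_ih_i(Gu_i)^{1/\nu}\le\prod_i\big(\mathbb E\,h_i(Gu_i)\big)^{1/\nu}.$$

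## 1.4 Related Work

KWIK regression (Strehl & Littman, 2007; Walsh et al., 2009; Li et al., 2011) and self-normalized confidence sets (Abbasi-Yadkori et al., 2011) control the error of a predicted mean under adaptive inputs. Theorem 1 instead describes the joint law of the noise, which we need for nonlinear functions of a long output vector. Releasing a buffer's top direction at a threshold is familiar from matrix sketching (Ghashami et al., 2014). Deflated laws are classical in unbiased estimation (Ghurye & Olkin, 1969). Lemma 1 and Lemma 5 below use the Rademacher–Menshov dyadic decomposition.

# 2 Application to Reinforcement Learning

Lemma 2 concerns a fixed function, but an agent's value functions are computed from its data. A union bound over all of them would bring back the dependence on $n_S$. In this section we avoid that union bound by giving each Bellman backup its own copy of the summaries.

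## 2.1 Problem Formulation

The model is that of Strehl and Littman (2007). States lie in $\mathbb R^{n_S}$ and actions in $\mathbb R^{n_A}$. Transitions follow
$$s_{t+1}=M\phi(s_t,a_t)+\sigma w_t,\qquad w_t\sim N(0,I)\text{ independent}.$$
The agent knows $\sigma>0$, the discount factor $\gamma$, the reward function $R(s,a)\in[0,1]$, and the feature map $\phi(s,a)\in\mathbb R^n$, which has norm at most $1$. The matrix $M$ is unknown, and its rows have norm at most $1$. We take $R$ and $\phi$ to be Borel, so the suprema and near-maximizers below can be taken universally measurable.

Let $H=1/(1-\gamma)$ and $r_t=R(s_t,a_t)$. Let $\mathcal F_t$ be the history up to $s_t$, including the agent's random choices so far. The agent's value at time $t$ is $V_t^{\rm alg}=\mathbb E[\sum_{i\ge0}\gamma^ir_{t+i}\mid\mathcal F_t]$. Step $t$ is a *mistake* if $V_t^{\rm alg}<V^*(s_t)-\epsilon$, where $V^*$ is the optimal value function. Following Kakade (2003), we count the mistakes on the entire infinite trajectory.

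For the upper bound we divide states by $\sigma$. The noise then has unit variance, and $\|M\|\le\sqrt{n_S}/\sigma$.

## 2.2 Algorithm

**Parameters.** Let $\Gamma=2nn_SH(1+1/\sigma)/(\epsilon\delta)$ and $\eta=\Gamma^{-c}$, where $c$ is a large absolute constant. Put
$$\lambda=\frac{\epsilon}{200H^2},\qquad L=\lceil2H\rceil,\qquad \bar r=\lceil\log_2(10H/\epsilon)\rceil,\qquad J=\bar rL .$$
A plan has $J$ iterations, divided into $\bar r$ rounds of length $L$. Iteration $j$ in round $r$ has step size $h_j=2^{1-r}\ge\epsilon/(10H)$.

Let $\lambda_j=\lambda$ if $j$ opens a round or $j=J+1$, and let $\lambda_j=L\lambda$ otherwise. Set
$$\kappa_0=\sum_{j=1}^{J+1}\frac1{\lambda_j}\le\frac{2\bar r+1}{\lambda},\qquad v_j=\kappa_0\lambda_j,$$
so that $\sum_j1/v_j=1$. We run Algorithm 1 with $\tau_0=\eta$, $\zeta=\eta^2$ and $p=(J+1)n_S$. With $d$ from Theorem 1 and a large absolute constant $C_0$, put
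$$\beta=C_0\,d\ln(1/\eta),\qquad K=6\beta(1+\ln2d),\qquad\kappa=K\kappa_0 .$$

**Features.** Let $\Phi$ be an $\eta^3$-net of the unit ball, contained in the ball, with $0\notin\Phi$ and $|\Phi|\le(3/\eta^3)^n$. Let $\bar\phi(s,a)$ be the point of $\Phi$ nearest to $\phi(s,a)$. For $F:\Phi\to[0,H]$ define
$$\mathcal VF(s)=\sup_a\big[R(s,a)+\gamma F(\bar\phi(s,a))\big]\in[0,H].$$

**Splitting.** On observing $s_{t+1}$, draw independent $g_1,\dots,g_{J+1}\sim N(0,I_{n_S})$ and set
$$y_{t,j}=g_j+v_j^{-1/2}\Big(s_{t+1}-\sum_iv_i^{-1/2}g_i\Big). \tag{4}$$
Because $\sum_j1/v_j=1$, these *copies* are independent given $\mathcal F_t$, with laws $N(v_j^{-1/2}M\phi(s_t,a_t),I)$. Stack them into $y_t$. The pairs $(\bar\phi(s_t,a_t),y_t)$ satisfy Definition 1. Here $\Theta$ has blocks $v_j^{-1/2}M$, so $\|\Theta\|=\|M\|$, and $\bar e=\|M\|\eta^3$.

**Models.** Round the entries of each $x_i$ to the nearest multiple of $\eta^3$, and those of each $z_i$ to the nearest multiple of $\eta$. Call the results $\bar x_i$ and $\bar z_i=(\bar z_{i,1},\dots,\bar z_{i,J+1})$.

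Given $k$ summaries and $\varphi\in\Phi$, let $\alpha=\alpha_k(\varphi)$ be the weights (3) computed from the $\bar x_i$. Put $\tau=\|\alpha\|^2$ and $\hat\alpha=\alpha/\|\alpha\|$. Call $\varphi$ *known* if $\kappa\tau\le H$. In that case $v_j\tau\le L\lambda H\le1/4$, and we define
$$\hat P_j=N\Big(\sqrt{v_j}\sum_{i\le k}\alpha_i\bar z_{i,j},\ (1-v_j\tau)I\Big),\qquad j=1,\dots,J+1. \tag{5}$$
Each of these estimates $P=N(M\varphi,I)$. We usually suppress the argument $\varphi$.

**Plans.** Given $k$ and a positive semidefinite $d\times d$ matrix $Y$, the procedure $\mathrm{Plan}(k,Y)$ uses the bonus
$$b=\kappa\,\alpha^Te^Y\alpha\ \ge\ \kappa\tau.$$
It starts from $F_0=0$. For $j=1,\dots,J$ it sets $V_j=\mathcal VF_{j-1}$ and, at known points,
$$\hat F_j=\begin{cases}\hat P_jV_j&\text{if $j$ opens a round,}\\ \hat F_{j-1}+\hat P_j(V_j-V_{j-1})&\text{otherwise,}\end{cases}\qquad U_j=\hat F_j+2b-h_j/8 .$$
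At unknown points it sets $U_j=H$. Then
$$F_j=\min\big\{\max\{F_{j-1},U_j\},\ F_{j-1}+h_j,\ H\big\}.$$
The output is $F=F_J$ and $V=\mathcal VF$.

Copy $J+1$ is held out. The plan *passes its audit* if
$$\hat P_{J+1}^{[-4\lambda]}V_j\le\hat F_j+b+h_j/8\qquad\text{for all $j\le J$ and all known $\varphi$.} \tag{6}$$

---

**Algorithm 2** Audited Exploration

1. Start Algorithm 1 and set $Y=0$.
2. **For** $t=0,1,2,\dots$:
   - If $t=0$ or the previous step was releasing, compute $\mathrm{Plan}(k_t,Y)$.
   - **While** (6) fails at some $(j,\varphi)$ and at most $d$ repairs have been made in total, make a *repair*: add $\hat\alpha\hat\alpha^T$ for that $\varphi$ to $Y$, and recompute the plan.
   - Take an action $a_t$ with $R(s_t,a_t)+\gamma F(\bar\phi(s_t,a_t))\ge V(s_t)-\eta$.
   - Split $s_{t+1}$ by (4), and give $(\bar\phi(s_t,a_t),y_t)$ to Algorithm 1.

---

**Theorem 2** *For every $\epsilon\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the number of mistakes made by Algorithm 2 is*
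$$O\!\left(\frac{n^2\log^{10}\Gamma}{\epsilon^2(1-\gamma)^3}\right).$$

**Theorem 3** *Let $n\ge2$, $n_S\ge2$, $\gamma\ge1/2$, $\sigma\le(8\ln H)^{-1/2}$ and $\epsilon\le H/1200$. There are $\phi$ and $R$ such that every algorithm, for some admissible $M$, makes $\Omega\big(n^2/(\epsilon^2(1-\gamma)^3)\big)$ mistakes with probability at least $1/52$.*

## 2.3 Analysis

We need two more lemmas. The first replaces $P^{[\theta]}$ by an ordinary expectation, and plays the role of the law of total variance.

**Lemma 4** *Let $V$ take values in $[0,H]$. Let $0<\theta\le1/(4H)$, $r\in[0,1]$ and $z\ge0$. If $V(s)\le r+\gamma P^{[\theta]}V+z$, then $\Psi=V+2\theta V^2$ satisfies*
$$\Psi(s)\le r+\gamma P\Psi+4\theta H+2z.$$

**Proof:** Let $m$ and $\nu$ be the mean and variance of $V$ under $P$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $P^{[\theta]}V\le m+\theta\nu$. Put $\Delta=r+\gamma\theta\nu+z$. Then $V(s)\le\gamma m+\Delta$, and so $V(s)^2\le\gamma m^2+2H\Delta$. Hence
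$$\Psi(s)\le\gamma P\Psi-2\gamma\theta\nu+(1+4\theta H)\Delta.$$
The claim follows from $4\theta H\le1$. $\square$

The second lemma bounds all the bonuses by one quadratic form. We use the Golden–Thompson inequality, $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ for symmetric $X,X'$.

**Lemma 5** *Let $0=Y_0\preceq\dots\preceq Y_l$ be $d\times d$ matrices with $l\le d$ and $\operatorname{tr}e^{Y_l}\le2d$. There is a matrix $\Lambda$ with $\operatorname{tr}\Lambda\le d(2+\log_2d)^2$ such that $e^{Y_i}\preceq\Lambda$ for all $i$.*

**Proof:** Let $G_i=e^{Y_i/2}$. For $i\le i'$ we have $\operatorname{tr}G_iG_{i'}\ge\operatorname{tr}e^{(Y_i+Y_{i'})/2}\ge\operatorname{tr}e^{Y_i}$. Therefore
$$\|G_{i'}-G_i\|_F^2\le\operatorname{tr}e^{Y_{i'}}-\operatorname{tr}e^{Y_i}.$$
Each $G_i$ is $I$ plus at most $1+\log_2d$ increments $\Delta$ of $G$ over distinct dyadic subintervals of $[0,l]$. By Cauchy–Schwarz, we may take $\Lambda=(2+\log_2d)(I+\sum\Delta^2)$, summing over all such intervals. The intervals of any one length contribute at most $d$ to $\operatorname{tr}\sum\Delta^2$. $\square$

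**Proof:** (of Theorem 2)

There are six steps. The first two remove the adaptivity and bound the estimation errors jointly. The next two bound each plan from above and from below. The last two count mistakes.

Let $\delta'=\epsilon\delta/(128H^2)$. Write "poly" for any quantity bounded by $(c\Gamma)^{O(1)}$ with absolute constants. This includes $d,p,J,\kappa,\|M\|$ and $1/\delta'$. A quantity is *negligible* if it is at most $\eta\cdot\mathrm{poly}$. We choose $c$ so large that each negligible quantity below is at most $\delta'/2$, which is less than $h_j/24$.

We use two elementary estimates for rounding errors. For $\rho,\rho'\in[0,1/2]$, Pinsker's inequality gives
$$\mathrm{TV}\big(N(m,(1-\rho)I),N(m',(1-\rho')I)\big)\le\|m-m'\|+\sqrt{n_S}\,|\rho-\rho'|.$$
If $f$ has values in $[0,H]$ and $|\theta|H\le1$, then $|P^{[\theta]}f-P'^{[\theta]}f|\le2H\,\mathrm{TV}(P,P')$.

**Step 1: Fixed descriptions.** Take $W$ and $Q$ from Theorem 1. Split the rows of $W$ into independent blocks $W_1,\dots,W_{J+1}$. A *description* consists of:

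- at most $d$ rounded inputs $\bar x_i$, of the size allowed by Theorem 1(a), whose first $n$ members span $\mathbb R^n$;
- an orthogonal matrix $\bar Q$ from a fixed $\eta^3$-net of the orthogonal group, of size at most $(3/\eta^3)^{d^2}$;
- a list of at most $d+1$ repairs, each specified by a pair $(k,\varphi)$.

There are $\eta^{-O(d^2)}$ descriptions. A description determines the matrix $Y_q$ after $q$ repairs. It also defines ideal outputs
$$z_i^\circ=\Theta\bar x_i+W\bar Q\mathbf e_i.$$
Its *ideal plans* are the plans $\mathrm{Plan}(k,Y_q)$, for all $k$ and $q$, computed from the rounded $z_i^\circ$. For a fixed description, the function $V_j$ of every ideal plan depends only on $W_1,\dots,W_{j-1}$.

Using the unrounded $z_i^\circ$ in (5) gives
$$P_j^\circ=N\big(M\varphi+\sqrt{v_j}\,W_j\bar Q\alpha,\ (1-v_j\tau)I\big).$$
This law is at negligible total variation distance from the ideal plan's $\hat P_j$.

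The actual run has a description, with $\bar Q$ the net point nearest to $Q$. With probability at least $1-\delta'$ we have $\|W\|_F^2\le pd/\delta'$. Theorem 1(c) then gives $\|z_i-z_i^\circ\|\le\eta'$ for a deterministic $\eta'=\eta^2\cdot\mathrm{poly}$.

Every coordinate of every $z_i$ contains fresh Gaussian noise of variance at least $1/3$. So the probability that some coordinate is within $\eta'$ of a rounding boundary is $O(pd\eta'/\eta)$, which is negligible. Thus, with probability at least $1-2\delta'$, each $z_i$ rounds to the same vector as $z_i^\circ$. On this event every plan of the actual run is exactly an ideal plan of its description.

**Step 2: A joint error bound.** Fix a description. A *test* $T$ consists of an ideal plan, an iteration $j$, a known point $\varphi$ and a sign. There are $\eta^{-O(n)}$ tests.

Let $o$ be the iteration that opens the round of $j$. Put $f_o=V_o$, and $f_i=V_i-V_{i-1}$ for $o<i\le j$. According to its sign, the test has score $X_T$ equal to
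$$X^+=\frac1{\kappa_0\tau}\sum_{i=o}^j\big(P_i^\circ f_i-P^{[\lambda_i]}f_i\big)$$
or
$$X^-=\frac1{\kappa_0\tau}\Big[\sum_{i=o}^j\big(P^{[-\lambda_i]}f_i-P_i^\circ f_i\big)+\big((P_{J+1}^\circ)^{[-4\lambda]}V_j-P^{[-\lambda]}V_j\big)\Big].$$

Let $X_{T,i}$ be the term of the score that involves $P_i^\circ$, or zero if there is none. Given $W_1,\dots,W_{i-1}$, this term is a function of $W_i\bar Q\hat\alpha_T$, and
$$\mathbb E\big[e^{X_{T,i}}\mid W_1,\dots,W_{i-1}\big]\le1.$$
To see this, apply Lemma 2 with $\rho=v_i\tau$ and $|\theta'|=1/(\kappa_0\tau)$, so that $\rho|\theta'|=\lambda_i$. For $i\le J$ take $\theta=0$. For $i=J+1$ take $\theta=-4\lambda$ and $\theta'>0$, and use $\lambda-4\lambda(1-\rho)\le-\lambda$.

Now take any list of tests $T_1,\dots,T_l$, with repetitions allowed, and let $\nu=\|\sum_q\hat\alpha_{T_q}\hat\alpha_{T_q}^T\|$. Apply Lemma 3 conditionally to $W_{J+1},W_J,\dots,W_1$ in turn. This gives $\mathbb E\exp(\nu^{-1}\sum_qX_{T_q})\le1$. Hence, except with probability $e^{-(l+d)\beta}$,
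$$\sum_{q=1}^lX_{T_q}\le(l+d)\,\beta\,\Big\|\sum_{q=1}^l\hat\alpha_{T_q}\hat\alpha_{T_q}^T\Big\|. \tag{7}$$
For large $C_0$, the number of tests is at most $e^\beta/2$, and the number of descriptions is at most $\delta'e^{d\beta}$. So with probability at least $1-\delta'$, inequality (7) holds for all descriptions and all lists. From now on we work on this event and the event of Step 1, with the actual description.

We next relate scores to plans. For $o<i\le j$ we have $0\le f_i\le h_j$, so Hoeffding's lemma gives $|P^{[\pm\lambda_i]}f_i-Pf_i|\le L\lambda h_j^2/8$.

Along the segment from $V_o$ to $V_j$, the derivative of $P^{[\pm\lambda]}$ is the mean of $V_j-V_o$ under a tilted law. That law has density in $[e^{-\lambda H},e^{\lambda H}]$ relative to $P$. Therefore
$$\big|P^{[\pm\lambda]}V_j-P^{[\pm\lambda]}V_o-P(V_j-V_o)\big|\le2\lambda HLh_j.$$
Using $L\le3H$, $h_j\le1$ and $\epsilon\le1$, we obtain
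$$\Big|\sum_{i=o}^jP^{[\pm\lambda_i]}f_i-P^{[\pm\lambda]}V_j\Big|\le8\lambda H^2h_j\le h_j/16 .$$
Since $\hat F_j=\sum_{i=o}^j\hat P_if_i$, absorbing the negligible rounding errors yields
$$\hat F_j-P^{[\lambda]}V_j\le\kappa_0\tau X^++h_j/8,\qquad \hat P_{J+1}^{[-4\lambda]}V_j-\hat F_j\le\kappa_0\tau X^-+h_j/8. \tag{8}$$

**Step 3: Few repairs, and an upper bound on plans.** For a list of tests, let $\tilde Y_q=\sum_{i\le q}\hat\alpha_{T_i}\hat\alpha_{T_i}^T$. Call the list *violating* if
$$X_{T_q}>K\,\hat\alpha_{T_q}^Te^{\tilde Y_{q-1}}\hat\alpha_{T_q}\qquad\text{for every }q.$$
We claim that a violating list has $\operatorname{tr}e^{\tilde Y_q}\le2d$ for all $q$. Since $\operatorname{tr}e^{\tilde Y_q}\ge d+q$, its length is then at most $d$.

Suppose $l$ is the first index at which the claim fails. Then $l\le d+1$ and $\|\tilde Y_l\|\le1+\ln2d$. For a unit vector $u$ we have $e^{uu^T}=I+(e-1)uu^T$. So Golden–Thompson and (7) give
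$$\operatorname{tr}e^{\tilde Y_l}\le d+\frac2K\sum_{q\le l}X_{T_q}\le d+\frac{2(2d+1)\beta(1+\ln2d)}K\le2d,$$
a contradiction.

By (8), a failure of (6) implies $X^->K\hat\alpha^Te^Y\hat\alpha$. The algorithm's repairs thus form a violating list. Consequently there are at most $d$ repairs, $\operatorname{tr}e^Y\le2d$ at all times, and every executed plan passes its audit.

Next, take any violating list that cannot be extended, and let $Y^*$ be its final matrix. Then $\operatorname{tr}e^{Y^*}\le2d$, and every test has score at most $K\hat\alpha^Te^{Y^*}\hat\alpha$. Put $b^*=\kappa\alpha^Te^{Y^*}\alpha$.

At known points, (8) gives $U_j\le P^{[\lambda]}V_j+2b+b^*$. The same holds at unknown points, where $U_j=H<b$. Since $V_j\le V$ and $F\le\max\{0,U_1,\dots,U_J\}$, every executed plan satisfies
$$F\le P^{[\lambda]}V+2b+b^*\qquad\text{on }\Phi. \tag{9}$$

**Step 4: Optimism.** The map $F\mapsto P^{[-5\lambda]}\mathcal VF$ is a $\gamma$-contraction on $[0,H]^\Phi$. Let $F^-$ be its fixed point, and let $V^-=\mathcal VF^-$. These functions are not random. For every $(s,a)$, with $\varphi=\bar\phi(s,a)$,
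$$H-V^-(s)\le1-R(s,a)+\gamma P^{[5\lambda]}(H-V^-).$$
Apply Lemma 4 to $H-V^-$, replace $P$ by the true transition law at negligible cost, and iterate along an arbitrary policy. Since $20\lambda H^2=\epsilon/10$, this gives
$$V^-\ge V^*-\epsilon/10-\text{negligible}. \tag{10}$$

Write $v=v_{J+1}$. For fixed $\varphi$ and fixed $u\in\mathbb R^d$ with $0<\|u\|^2\le H/\kappa$, let
$$P_u=N\big(M\varphi+\sqrt v\,W_{J+1}u,\ (1-v\|u\|^2)I\big).$$
Apply Lemma 2 with $\rho=v\|u\|^2\le1/4$, $\theta=-4\lambda$ and $\theta'=-\lambda/\rho\le\theta$. Here $(1-\rho)\theta+\rho\theta'\ge-5\lambda$. So, except with probability $e^{-\beta}$,
$$P_u^{[-4\lambda]}V^-\ge F^-(\varphi)-\beta\kappa_0\|u\|^2.$$
For large $C_0$, with probability at least $1-\delta'$ this holds for all $\varphi$ and all $u$ in an $\eta^3$-net of size $\eta^{-O(d)}$. Use the net point nearest to $\bar Q\alpha$, together with the bound on $\|W\|_F$ and $\beta\kappa_0\tau\le b$. At all known points of all executed plans, we get
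$$\hat P_{J+1}^{[-4\lambda]}V^-\ge F^--b-\text{negligible}. \tag{11}$$
Let $\mathcal G$ be the intersection of this event with the earlier ones. Then $\Pr(\mathcal G)\ge1-4\delta'$.

Fix an executed plan and let $\Delta_j=\max_\varphi(F^--F_j)_+$, which is nonincreasing in $j$. We have $V_j\ge V^--\gamma\Delta_{j-1}$. By (6) and (11),
$$U_j\ge F^--\gamma\Delta_{j-1}-h_j/3$$
at known points. This also holds at unknown points, where $U_j=H$. Hence
$$\Delta_j\le\max\{\gamma\Delta_{j-1}+h_j/3,\ \Delta_{j-1}-h_j\}.$$
Suppose a round with step size $h$ starts with $\Delta\le Hh$, as the first round does. Then the first entry of the maximum is the larger one throughout the round. The round ends with
$$\Delta\le(\gamma^L+1/3)Hh\le(e^{-2}+1/3)Hh\le Hh/2.$$
By induction, $\Delta_J\le H2^{-\bar r}\le\epsilon/10$. With (10), every executed plan satisfies
$$V\ge V^*-\epsilon/4\qquad\text{on }\mathcal G. \tag{12}$$

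**Step 5: The total cost of the bonuses.** Let $\Psi_t=V+2\lambda V^2\le2H$, where $V$ belongs to the plan executed at time $t$. Define the $\mathcal F_t$-measurable cost
$$c_t=\Big(\Psi_t(s_t)-r_t-\gamma\,\mathbb E[\Psi_{t+1}(s_{t+1})\mid\mathcal F_t]-\frac\epsilon{4H}\Big)_+\le2H .$$
The type of step $t$ is $\mathcal F_t$-measurable, and $\Psi_{t+1}=\Psi_t$ unless the step is releasing. For a non-releasing step on $\mathcal G$, the choice of $a_t$, inequality (9) and Lemma 4 give
$$\Psi_t(s_t)-r_t-\gamma\,\mathbb E[\Psi_{t+1}(s_{t+1})\mid\mathcal F_t]\le\frac{\epsilon}{50H}+4b+2b^*+\text{negligible},$$
with the bonuses evaluated at $\bar\phi(s_t,a_t)$.

The unrounded Gram matrices dominate $\eta^4I$, and the inputs are rounded at scale $\eta^3$. So the rounded and unrounded Gram matrices are within a factor of $2$ in the semidefinite order. We now consider the three types of step on $\mathcal G$.

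- At a skipped step, $\tau\le2\eta$. Thus $b,b^*\le4\kappa d\eta$ are negligible, and $c_t=0$.
- Releasing steps cost at most $2Hd$ in total.
- At a stored step with weights $\alpha_t$, we have $c_t\le\kappa\,\alpha_t^T(4\Lambda+2e^{Y^*})\alpha_t$, where $\Lambda$ comes from Lemma 5. Theorem 1(b) and Lemma 1 give $\sum_{t\text{ stored}}\alpha_t\alpha_t^T\preceq8(2+\log_2d)^2I$.

We have $d=O(n\log\Gamma)$ and $\kappa=O(dH^2\epsilon^{-1}\log^3\Gamma)$. Therefore, on $\mathcal G$, the sum $\sum_tc_t$ is at most a deterministic quantity
$$C_*=O\big(Hd+\kappa d\log^4(2d)\big)=O\big(n^2H^2\epsilon^{-1}\log^9\Gamma\big).$$

**Step 6: Counting mistakes.** Iterating the definition of $c_t$ shows that, almost surely,
$$\Psi_t(s_t)-V_t^{\rm alg}\le\epsilon/4+\mathbb E\Big[\sum_{i\ge0}\gamma^ic_{t+i}\Bigm|\mathcal F_t\Big].$$
Let $\tilde c_t=c_t\mathbf 1\{\sum_{i\le t}c_i\le C_*\}$ and $Z_t=\mathbb E[\sum_i\gamma^i\tilde c_{t+i}\mid\mathcal F_t]$. Let $\mathcal B=\{\sum_tc_t>C_*\}$, so that $\Pr(\mathcal B)\le4\delta'$. Replacing $c$ by $\tilde c$ changes the expectation above by at most $2H^2\Pr(\mathcal B\mid\mathcal F_t)$.

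By Doob's maximal inequality, this change is at most $\epsilon/4$ for all $t$, except with probability $32H^2\delta'/\epsilon=\delta/4$. Combining this with (12), with probability at least $1-\delta/2$,
$$V^*(s_t)-V_t^{\rm alg}\le3\epsilon/4+Z_t\qquad\text{for all }t.$$
On that event every mistake has $Z_t>\epsilon/4$.

Since $\sum_t\tilde c_t\le C_*$ always, every stopping time $\varsigma$ satisfies $\mathbb E[\sum_{t\ge\varsigma}Z_t\mid\mathcal F_\varsigma]\le HC_*$. By Markov's inequality, the conditional probability of $\lceil8HC_*/\epsilon\rceil$ further steps with $Z_t>\epsilon/4$ is at most $1/2$. Apply this $\lceil\log_2(2/\delta)\rceil$ times in succession. With probability at least $1-\delta/2$, there are $O(HC_*\epsilon^{-1}\log(2/\delta))$ such steps in all. $\square$

The lower bound makes informative decisions rare, so that each wrong decision spoils the value of about $H$ preceding steps.

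**Proof:** (of Theorem 3)

**Step 1: The instances.** Let $k=n-1=n_A$ and $\Delta=300\epsilon/H\le1/4$. Signs are taken coordinatewise, with $\operatorname{sgn}0=1$. For $\omega\in\{\pm1\}^k$, let the second row of $M$ be $(1/2,\ \sigma\Delta\omega^T/\sqrt k)$, which has norm at most $1$. All other rows are zero.

The first state coordinate is then pure noise. Call $s$ a *decision state* if $s(1)$ exceeds the upper $1/H$ quantile of $N(0,\sigma^2)$. Define
$$\phi(s,a)=\begin{cases}(0,\ \operatorname{sgn}(a)/\sqrt k)&\text{at decision states,}\\(\operatorname{sgn}s(2),\ 0)&\text{elsewhere,}\end{cases}\qquad R(s,a)=\frac{1+\operatorname{sgn}s(2)}2 .$$
Start at a state that is not a decision state.

Away from decision states, the sign of $s(2)$ flips with probability $q\le e^{-1/(8\sigma^2)}\le1/H$. Let $\mathrm{err}(a)$ be the fraction of coordinates on which $\operatorname{sgn}(a)$ differs from $\omega$. After a decision state, the next sign is positive with probability $G(\Delta-2\Delta\,\mathrm{err}(a))$, where $G$ is the standard normal distribution function.

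The expected effect of that sign on later rewards decays by the factor $(1-1/H)(1-2q)$ per step. Hence $a=\omega$ is optimal, and action $a$ at a decision state has optimality gap
$$\frac{\gamma\,[G(\Delta)-G(\Delta-2\Delta\,\mathrm{err}(a))]}{1-\gamma(1-1/H)(1-2q)}\ \ge\ \frac H8\cdot\frac38\cdot2\Delta\,\mathrm{err}(a)\ \ge\ \frac{H\Delta}{11}\,\mathrm{err}(a).$$
The quantity $V^*(s_t)-V_t^{\rm alg}$ is the expected discounted sum of gaps from time $t$. It is therefore at least $(H\Delta/11)D_t$, where
$$D_t=\mathbb E\Big[\sum_{i\ge1}\gamma^i\,\mathbf 1\{s_{t+i}\text{ is a decision state}\}\,\mathrm{err}(a_{t+i})\Bigm|\mathcal F_t\Big]\in[0,1].$$
In particular, step $t$ is a mistake whenever $D_t\ge1/26$.

**Step 2: Information.** Let $T_0=k^2H/(4\Delta^2)\ge4H$. If one coordinate of $\omega$ is flipped, each decision contributes $2\Delta^2/k^2$ to the Kullback–Leibler divergence between the two histories, and other steps contribute nothing. Up to any time $u\le T_0$, the divergence is thus at most $2u\Delta^2/(k^2H)\le1/2$. This remains true given that $s_u$ is a decision state, since $s_u(1)$ is independent of the rest of the history.

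Let $\omega$ be uniform. By Pinsker's inequality, $\mathbb E[\mathrm{err}(a_u)\mid s_u\text{ is a decision state}]\ge1/4$. For $t\le T_0/2$ it follows that
$$\mathbb ED_t\ge\frac1{4H}\sum_{i=1}^{\lceil H\rceil}\gamma^i\ge\frac{1-e^{-1}}8\ge\frac1{13}.$$
So $\Pr(D_t\ge1/26)\ge1/26$. The fraction of mistakes among the steps $t\le T_0/2$ has mean at least $1/26$, and hence is at least $1/52$ with probability at least $1/52$. The same holds for some fixed $\omega$. Finally, $T_0/104=\Omega(n^2H^3/\epsilon^2)$. $\square$

## 2.4 The Planning Assumption

Like the theorem it improves, Theorem 2 bounds experience and makes no claim of polynomial running time. We assume that the suprema over actions and the Gaussian expectations in a plan can be evaluated. A direct implementation also enumerates $\Phi$, whose size is exponential in $n$. The agent computes only $O(d)$ plans in its lifetime, each with $\tilde O(H)$ backups. Splitting and summarizing take polynomially many arithmetic operations and at most one eigenvector computation per step.

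## 2.5 Related Work

Strehl and Littman (2007) run one KWIK regression for each state coordinate. For a closely related formulation, Kawaguchi (2016, Lemma 3) evaluates the sample complexity of that approach as $\tilde O(n_S^2n^2H^{10}/\epsilon^5)$.

Kakade et al. (2020) study the same dynamics, under the name *kernelized nonlinear regulator*, in episodes of length $H$. Their regret over $T$ episodes is $\tilde O(\sqrt{n(n+n_S+H)H^3T})$, which corresponds to $\tilde O(n(n+n_S+H)H^4/\epsilon^2)$ transitions. They leave sharp lower bounds and single-trajectory guarantees as future work. Wang et al. (2024) obtain sharper horizon dependence for general episodic model classes. Their bound involves the log-bracketing number of the class, which here has $nn_S$ parameters. We know of no earlier bound for this model that is polylogarithmic in $n_S$ at a fixed accuracy.

Optimal leading terms are known for linear mixture MDPs (Zhou et al., 2021) and linear MDPs (He et al., 2023). Those models require the transition kernel itself to be linear, which ours is not, and the cited bounds have additional polynomial lower-order terms.

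Several of our ingredients are borrowed:

- The recursion in a plan is the truncated variance-reduced value iteration of Jin et al. (2024), with the monotonicity technique of Sidford et al. (2018). Both were developed for finite MDPs with a simulator.
- Equation (4) is Gaussian data fission (Leiner et al., 2021).
- Union bounds over short descriptions and the reuse of a holdout come from adaptive data analysis (Dwork et al., 2015). Zhang et al. (2024) use a related decoupling in finite MDPs.
- The update of $e^Y$ is matrix multiplicative weights (Arora & Kale, 2007), and bonuses of inverse-count size appear in Kolter and Ng (2009).
- Theorem 3 combines the delaying state of Lattimore and Hutter (2012) with the usual hypercube argument for linear bandits (see Dani et al., 2008).

The new elements are the representation in Theorem 1, the joint bound (7), and the audit. Together they let the agent pay for the $\tilde O(n^2)$ bits of adaptivity once over its lifetime. Paying for them separately in each of the $n$ feature directions would leave a term of order $n^3$.

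## Conclusion

For $\epsilon\le1$, exploration in linearly parameterized MDPs takes $\tilde O(n^2/(\epsilon^2(1-\gamma)^3))$ mistakes, with only logarithmic dependence on the state dimension and the noise level. By Theorem 3, this is optimal in the worst case up to logarithms.

Three questions remain. For $1<\epsilon<H$ we have only the guarantee for $\epsilon=1$, which does not match Theorem 3. Splitting and deflation use Gaussian noise of known variance, and we do not know whether other noise laws permit the same dependence on $n_S$. Finally, it would be valuable to identify feature maps for which the plans can be computed efficiently.
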